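\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\tw}{\widetilde{\boldsymbol{w}}}
\newcommand{\tpsi}{\widetilde{\boldsymbol{\psi}}}
\newcommand{\Zero}{\boldsymbol{0}}
\newcommand{\cB}{\boldsymbol{\mathcal{B}}}
\newcommand{\cF}{\boldsymbol{\mathcal{F}}}
\newcommand{\cG}{\boldsymbol{\mathcal{G}}}
\newcommand{\expec}{\mathbb{E}}
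\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Stability of Diffusion LMS with Communication Delays: A Proof by Summation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Hua, Nassif, Richard, Wang and Sayed that diffusion Least-Mean-Square (LMS) with fixed communication delays converges in the mean under the usual delay-free step-size condition. Why do the delays drop out? We give a short answer: delaying a sequence changes its sum only through boundary terms. Summing the error norms over time thus proves the theorem with one chain of scalar inequalities. No augmented matrix, spectral argument, or induction over time windows is needed. The resulting bound is sharp, and it depends on the average delay instead of the largest one. The same inequality gives mean-square stability under an explicit condition that does not involve the delays, with no small step-size approximation.
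\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{iffusion} strategies let the nodes of a network learn a common parameter vector from streaming data, by alternating local updates with averaging among neighbors~\cite{Cattivelli2010,Sayed2014}. Over slow links, the values being averaged are out of date. Hua \emph{et al.}~\cite{Hua2020} showed that diffusion LMS tolerates this. Their main result, \cite[Theorem~1]{Hua2020}, states that the step-size condition for convergence in the mean remains valid for arbitrary fixed delays. To prove it, they stack present and past errors in one vector and bound the spectral radius of the resulting matrix by one, using properties of the block maximum norm. They then exclude eigenvalues on the unit circle by solving the eigenvector equations and bounding a second, complex, matrix. Mean-square stability, \cite[Theorem~2]{Hua2020}, is deduced after neglecting terms of second order in the step-sizes.

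A shorter route can be drawn from the theory of asynchronous iterations, where contractions in a maximum norm have long been known to withstand delays~\cite{Chazan1969,Bertsekas1989}. One shows by induction that the error stays below a geometric envelope, or that it shrinks over successive time windows. Sequence lemmas of this kind are collected in~\cite{Feyz2023}, and delay-free step-sizes for deterministic adapt-then-combine gradient descent are obtained in~\cite{Wu2023}. A related line of work establishes that the stability of positive linear systems does not depend on constant delays~\cite{Haddad2004,Buslowicz2008}. In~\cite{Briat2018}, this is derived from scaled versions of the small-gain theorem~\cite{Zames1966} and the fact that a constant delay has unit gain.

In this letter, we borrow that last idea, in the $\ell_1$ norm. For diffusion LMS it requires none of the accompanying theory: the largest accumulated error $S$ in the network satisfies $S\le qS+\text{constant}$, where $q<1$ is the contraction factor of the local LMS updates. The delays enter only the constant. This observation replaces both the spectral argument of~\cite{Hua2020} and the induction of the asynchronous theory. For second moments, we combine it with the convexity argument used for networks without delays in~\cite{Chen2012,Zhao2015}. Our contribution is the resulting proof and the sharp bound that comes with it. No result from the cited works is used in the proofs.

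Section~\ref{sec:model} recalls the algorithm. Section~\ref{sec:analysis} states the results, which are proved in the appendices. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent\emph{Notations:} Vectors and matrices are set in boldface. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\otimes$ for the Kronecker product. The operators $\col\{\cdot\}$ and $\vc(\cdot)$ stack a list of vectors and the columns of a matrix, respectively. Inequalities between symmetric matrices refer to the positive-definite order. A square matrix is \emph{stable} if its spectral radius is less than one or, equivalently, if its powers tend to zero.

\section{Data model and diffusion strategy}\label{sec:model}

The setting is that of~\cite{Hua2020}. At time $i\ge0$, node $k\in\{1,\dots,N\}$ observes a regressor $\bx_{k,i}\in\mathbb{R}^M$ and the scalar
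\begin{equation}
 d_{k,i}=\bx_{k,i}^\top\bw^*+v_{k,i}. \label{eq:model}
\end{equation}
The vector $\bw^*$ is unknown. The noise $v_{k,i}$ has mean zero and variance $\sigma_{v,k}^2$, and $\expec\{\bx_{k,i}v_{k,i}\}=\Zero$. Diffusion LMS with delays is the recursion
\begin{subequations}\label{eq:alg}
\begin{align}
 \bpsi_{k,i}&=\bw_{k,i-1}+\mu_k\bx_{k,i}(d_{k,i}-\bx_{k,i}^\top\bw_{k,i-1}),\\
 \bw_{k,i}&=\sum_{\ell=1}^N a_{\ell k}\,\bpsi_{\ell,i-\tau_{\ell k}}.
\end{align}
\end{subequations}
Here $\mu_k>0$ is a step-size, the integer $\tau_{\ell k}\ge0$ is the delay from node $\ell$ to node $k$, and the weights satisfy
\begin{equation}
 a_{\ell k}\ge0,\qquad \sum_{\ell=1}^N a_{\ell k}=1. \label{eq:weights}
\end{equation}
Nothing else is required of the topology. We denote the largest delay and the largest average delay at a node by
\begin{equation}
 \Gamma\triangleq\max_{\ell,k}\tau_{\ell k},\qquad
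 \bar\tau\triangleq\max_k\sum_{\ell=1}^N a_{\ell k}\tau_{\ell k}\le\Gamma.
\end{equation}
The initial condition consists of the vectors $\bw_{k,-1}$ and $\bpsi_{k,j}$, $-\Gamma\le j<0$. They are arbitrary. If they are random, we require finite means, and finite second moments in the mean-square analysis.

\section{Stability analysis}\label{sec:analysis}

We adopt the independence assumption in the form in which it is used in~\cite{Hua2020}.

\begin{assumption}[Independent regressors]\label{asp:1}
The regressors at time $i$ are independent of one another, and jointly independent of the initial condition and all earlier data. The distribution of $\bx_{k,i}$ does not depend on $i$, and $\bR_k\triangleq\expec\{\bx_{k,i}\bx_{k,i}^\top\}>0$.
\end{assumption}

\subsection{Error Recursion}

Let $\tw_{k,i}\triangleq\bw^*-\bw_{k,i}$ and $\tpsi_{k,i}\triangleq\bw^*-\bpsi_{k,i}$. By~\eqref{eq:model} and~\eqref{eq:weights}, algorithm~\eqref{eq:alg} becomes
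\begin{subequations}\label{eq:err}
\begin{align}
 \tpsi_{k,i}&=(\bI-\mu_k\bx_{k,i}\bx_{k,i}^\top)\tw_{k,i-1}-\mu_k\bx_{k,i}v_{k,i}, \label{eq:err-a}\\
 \tw_{k,i}&=\sum_{\ell=1}^N a_{\ell k}\,\tpsi_{\ell,i-\tau_{\ell k}}. \label{eq:err-b}
\end{align}
\end{subequations}

\subsection{Mean-error Behavior}

In the mean, the first step of~\eqref{eq:err} contracts and the second one averages. The next lemma treats any scalar sequences that behave in this way.

\begin{lemma}\label{lem:sum}
Let $0\le q<1$. Let $y_{k,i}$ $(i\ge-1)$ and $u_{k,i}$ $(i\ge-\Gamma)$ be non-negative real numbers that are at most $c$ for $i<0$. Suppose that, for all $k$ and all $i\ge0$,
\begin{equation}
 u_{k,i}\le q\,y_{k,i-1},\qquad
 y_{k,i}\le\sum_{\ell=1}^N a_{\ell k}\,u_{\ell,i-\tau_{\ell k}}. \label{eq:scalar}
\end{equation}
Then $\sum_{i\ge0}y_{k,i}\le c\,(q+\bar\tau)/(1-q)$ for every $k$. In particular, $y_{k,i}\to0$ and $u_{k,i}\to0$ as $i\to\infty$.
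\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{apd:A}.
\end{IEEEproof}

\begin{theorem}[Convergence in the mean]\label{th:mean}
Let model~\eqref{eq:model} and Assumption~\ref{asp:1} hold, and let
\begin{equation}
 0<\mu_k<\frac{2}{\lambda_{\max}(\bR_k)},\qquad k=1,\dots,N. \label{eq:step}
\end{equation}
Then $\expec\bw_{k,i}\to\bw^*$ at every node, whatever the delays and the initial condition. Moreover,
\begin{equation}
 \sum_{i=0}^\infty\|\expec\tw_{k,i}\|\le c\,\frac{q+\bar\tau}{1-q}, \label{eq:bound}
\end{equation}
where $q\triangleq\max_k\|\bI-\mu_k\bR_k\|<1$ and $c$ is the largest norm of an initial mean error.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{apd:B}.
\end{IEEEproof}

The first assertion is \cite[Theorem~1]{Hua2020}. It is instructive to compare its proof with the asynchronous approach~\cite{Bertsekas1989,Feyz2023,Wu2023}, which is also elementary. Starting from~\eqref{eq:scalar}, that approach would propose the envelope $y_{k,i}\le c\,q^{\lfloor(i+1)/(\Gamma+1)\rfloor}$ and verify it by induction, keeping track of the window in which each delayed index falls. Summation removes both steps. It also gives a better total, since the envelope sums to~\eqref{eq:bound} with $\Gamma$ in place of $\bar\tau$. The saving comes from the delays being fixed, as they are in~\cite{Hua2020}. The envelope has the advantages of giving an explicit rate and of covering bounded time-varying delays.

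\subsection{Mean-square-error Behavior}

We now show that Lemma~\ref{lem:sum} also yields the other two stability results of~\cite{Hua2020}. They are phrased in terms of an extended error vector, which has not been needed so far. With $\tw_i\triangleq\col\{\tw_{k,i}\}_{k=1}^N$ and $\tpsi_i\triangleq\col\{\tpsi_{k,i}\}_{k=1}^N$, let
\begin{equation}
 \tw_i^e\triangleq\col\{\tw_i,\tpsi_i,\dots,\tpsi_{i-\Gamma+1}\},
\end{equation}
which reduces to $\tw_i$ if $\Gamma=0$. The vector $\tw_{-1}^e$ lists the initial errors, and~\eqref{eq:err} takes the form
\begin{equation}
 \tw_i^e=\cB_i\tw_{i-1}^e-\bg_i. \label{eq:ext}
\end{equation}
Here $\cB_i$ is the matrix of one noise-free iteration. It is a fixed affine function of $\{\bx_{k,i}\bx_{k,i}^\top\}_{k=1}^N$, while $\bg_i$ is a fixed linear function of $\{\bx_{k,i}v_{k,i}\}_{k=1}^N$. As in~\cite{Hua2020}, we set
\begin{equation}
 \cB\triangleq\expec\cB_i,\qquad \cF\triangleq\expec\{\cB_i^\top\otimes\cB_i^\top\}.
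\end{equation}
The analysis in~\cite{Hua2020} presupposes that $\cF$ exists and that the cross terms between noise and error vanish. We make the standard conditions for this explicit.

\begin{assumption}[Moments and noise]\label{asp:2}
The matrices $\bH_k\triangleq\expec\{\|\bx_{k,i}\|^2\bx_{k,i}\bx_{k,i}^\top\}$ are finite. Each $v_{k,i}$ is independent of the collection formed by the regressors, the other noise samples and the initial condition.
\end{assumption}

The algorithm is \emph{mean-square stable} if $\expec\{(\tw_i^e)^\top\bSig\,\tw_i^e\}$ has a finite limit for every $\bSig\ge0$ and every initial condition.

\begin{theorem}[Mean-square stability]\label{th:ms}
Let model~\eqref{eq:model} and Assumption~\ref{asp:1} hold. In (b) and (c), let Assumption~\ref{asp:2} hold as well.
\begin{enumerate}
\item[(a)] Under~\eqref{eq:step}, the matrices $\cB$ and $\cB^\top\otimes\cB^\top$ are stable.
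\item[(b)] If $\cF$ is stable, then algorithm~\eqref{eq:alg} is mean-square stable.
\item[(c)] The matrix $\cF$ is stable if
\begin{equation}
 \mu_k\bH_k<2\bR_k,\qquad k=1,\dots,N, \label{eq:step-ms}
\end{equation}
and hence whenever $0<\mu_k<2\lambda_{\min}(\bR_k)/\lambda_{\max}(\bH_k)$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{apd:C}.
\end{IEEEproof}

Part (a) recovers \cite[Lemma~1]{Hua2020}, whose hypothesis is $q<1$ and is equivalent to~\eqref{eq:step}. Parts (a) and (b) give \cite[Theorem~2]{Hua2020}, where $\cF$ is replaced by $\cB^\top\otimes\cB^\top$ for small step-sizes. Part (c) makes that approximation unnecessary. It also provides a range of step-sizes that is valid for all delays and all topologies at once.

\section{Examples}\label{sec:examples}

The first example shows that~\eqref{eq:bound} is attained. Take $\bR_k=\sigma_x^2\bI$ and $\mu_k=\mu<1/\sigma_x^2$, so that $q=1-\mu\sigma_x^2$. Start all estimates at zero, so that $c=\|\bw^*\|$, and let every node have the same average delay $\bar\tau$. All mean errors are then non-negative multiples of $\bw^*$, and their norms satisfy~\eqref{eq:scalar} with equality. The finite sums $S_k\triangleq\sum_{i\ge0}\|\expec\tw_{k,i}\|$ therefore obey
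\begin{equation}
 S_k=c\bar\tau+q\Big(c+\sum_{\ell=1}^N a_{\ell k}S_\ell\Big).
\end{equation}
At a node where $S_k$ is smallest, this gives $S_k\ge c(q+\bar\tau)/(1-q)$. Thus~\eqref{eq:bound} is an equality at every node.

The second example concerns zero-mean Gaussian regressors. In this case $\bH_k=2\bR_k^2+\tr(\bR_k)\bR_k$, and~\eqref{eq:step-ms} reads
\begin{equation}
 \mu_k<\frac{2}{\tr(\bR_k)+2\lambda_{\max}(\bR_k)}. \label{eq:gauss}
\end{equation}
For a single node with $M=1$, unit regressor variance and no delay, $\cF$ is the scalar $1-2\mu+3\mu^2$. It is stable exactly when $0<\mu<2/3$, which is~\eqref{eq:gauss}. Hence the factor $2$ in~\eqref{eq:step-ms} cannot be increased in general.

\section{Conclusion}\label{sec:conclusion}

Once the errors of diffusion LMS are summed over time, fixed communication delays contribute only an additive constant. This gave a short proof that the delay-free step-size condition ensures convergence in the mean, along with a sharp bound in terms of the average delay. The same lemma gave mean-square stability without approximation.

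\appendices

\section{Proof of Lemma~\ref{lem:sum}}\label{apd:A}

Fix $n\ge0$, and let $k$ be a node at which $S\triangleq\sum_{i=0}^n y_{k,i}$ is largest. By~\eqref{eq:scalar},
\begin{equation}
 S\le\sum_{\ell=1}^N a_{\ell k}\sum_{i=0}^n u_{\ell,i-\tau_{\ell k}}
 \overset{(a)}{\le}\sum_{\ell=1}^N a_{\ell k}\Big(c\,\tau_{\ell k}+q\sum_{j=0}^n y_{\ell,j-1}\Big)
 \overset{(b)}{\le} c\bar\tau+q(c+S).
\end{equation}
In $(a)$, at most $\tau_{\ell k}$ terms have a negative time index, and each of them is at most $c$. The others are among the terms $u_{\ell,j}\le q\,y_{\ell,j-1}$, $0\le j\le n$. Step $(b)$ uses $y_{\ell,-1}\le c$, the choice of $k$, and~\eqref{eq:weights}. Hence $S\le c(q+\bar\tau)/(1-q)$ for every $n$, which is the stated bound. The terms of a convergent series tend to zero, so $y_{\ell,i}\to0$ and $u_{\ell,i}\le q\,y_{\ell,i-1}\to0$ for every $\ell$.

\section{Proof of Theorem~\ref{th:mean}}\label{apd:B}

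The regressor $\bx_{k,i}$ is independent of $\tw_{k,i-1}$, and $\expec\{\bx_{k,i}v_{k,i}\}=\Zero$. The errors in~\eqref{eq:err} therefore have finite means, which satisfy
\begin{equation}
 \expec\tpsi_{k,i}=(\bI-\mu_k\bR_k)\,\expec\tw_{k,i-1},\qquad
 \expec\tw_{k,i}=\sum_{\ell=1}^N a_{\ell k}\,\expec\tpsi_{\ell,i-\tau_{\ell k}}.
\end{equation}
By~\eqref{eq:step}, each symmetric matrix $\bI-\mu_k\bR_k$ has its eigenvalues in $(-1,1)$, so $q<1$. Taking norms gives~\eqref{eq:scalar} for $u_{k,i}=\|\expec\tpsi_{k,i}\|$ and $y_{k,i}=\|\expec\tw_{k,i}\|$. Lemma~\ref{lem:sum} yields both assertions.

\section{Proof of Theorem~\ref{th:ms}}\label{apd:C}

(a) Take any deterministic initial error $\tw_{-1}^e=\bz$. By~\eqref{eq:ext} and independence, $\expec\tw_i^e=\cB^{i+1}\bz$. Appendix~\ref{apd:B} shows that every block of this vector tends to zero. Thus $\cB^i\to\Zero$, and so $(\cB^\top\otimes\cB^\top)^i=(\cB^i\otimes\cB^i)^\top\to\Zero$.

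(b) Let $\bP_i\triangleq\expec\{\tw_i^e(\tw_i^e)^\top\}$. By Assumption~\ref{asp:2}, $\bg_i$ has zero mean given $\cB_i$ and $\tw_{i-1}^e$. The vectors $\bx_{k,i}v_{k,i}$ are uncorrelated across nodes, with covariances $\sigma_{v,k}^2\bR_k$, so $\cG\triangleq\expec\{\bg_i\bg_i^\top\}$ does not depend on $i$. Since $\cB_i$ is independent of $\tw_{i-1}^e$, relation~\eqref{eq:ext} gives
\begin{equation}
 \vc(\bP_i)=\cF^\top\vc(\bP_{i-1})+\vc(\cG).
\end{equation}
If $\cF$ is stable, then $\vc(\bP_i)\to(\bI-\cF^\top)^{-1}\vc(\cG)$. Hence $\expec\{(\tw_i^e)^\top\bSig\,\tw_i^e\}=\tr(\bSig\bP_i)$ has a finite limit.

(c) The matrix $\cF$ does not involve the noise, so we may run~\eqref{eq:err} with zero noise from any deterministic $\tw_{-1}^e=\bz$. Then $\tw_i^e=\bPhi_i\bz$, where $\bPhi_i\triangleq\cB_i\cdots\cB_0$. By~\eqref{eq:step-ms}, the matrices
\begin{equation}
 \bC_k\triangleq\expec\{(\bI-\mu_k\bx_{k,i}\bx_{k,i}^\top)^2\}=\bI-\mu_k(2\bR_k-\mu_k\bH_k)
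\end{equation}
satisfy $0\le\bC_k<\bI$, so $\beta\triangleq\max_k\|\bC_k\|<1$. Independence in~\eqref{eq:err-a} and convexity of $\|\cdot\|^2$ in~\eqref{eq:err-b} give
\begin{align}
 \expec\|\tpsi_{k,i}\|^2&=\expec\{\tw_{k,i-1}^\top\bC_k\tw_{k,i-1}\}\le\beta\,\expec\|\tw_{k,i-1}\|^2,\\
 \expec\|\tw_{k,i}\|^2&\le\sum_{\ell=1}^N a_{\ell k}\,\expec\|\tpsi_{\ell,i-\tau_{\ell k}}\|^2.
\end{align}
Lemma~\ref{lem:sum}, with $\beta$ in place of $q$, shows that $\expec\|\bPhi_i\bz\|^2\to0$. Letting $\bz$ range over the standard basis, we get $\expec\|\bPhi_i\|_F^2\to0$. Finally, the matrices $\cB_j$ are independent and identically distributed, so
\begin{equation}
 \|(\cF^\top)^{i+1}\|_F=\|\expec\{\bPhi_i\otimes\bPhi_i\}\|_F
 \le\expec\|\bPhi_i\otimes\bPhi_i\|_F=\expec\|\bPhi_i\|_F^2\to0.
\end{equation}
Therefore $\cF$ is stable.

\end{document}
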